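\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{On the Set of Achievable $(r,l)$ Fractional Linear Network Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Rai constructed networks which have an $(mk,mn)$ fractional linear solution but no $(wk,wn)$ solution for $w<m$. We show that the entire set of achievable pairs can be prescribed. The least $l$ for which a network has an $(r,l)$ linear solution over a given field is a nondecreasing subadditive function $L(r)$. We prove that every such function occurs, provided that it is computable in polynomial time and stays within a constant of $\rho r$ for some rational $\rho>0$. One network can have independently chosen functions of this kind in finitely many characteristics, and a further one in all other characteristics. For networks that attain their linear capacity, we characterize the possible sets of pairs completely. Among the remaining networks, there is one which has an $(r,r+1)$ linear solution if and only if $r$ is prime.
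\end{abstract}

\section{Introduction}
Network coding allows the nodes of a network to combine the symbols they receive \cite{acly}. In an $(r,l)$ fractional linear network code, every message has $r$ symbols, every edge carries $l$ symbols, and all operations are linear over a field. The ratio $r/l$ alone does not decide whether a solution exists. Das and Rai \cite{source} proved that for all positive integers $k,n$ and $m\geq2$, some network has an $(mk,mn)$ solution and no $(wk,wn)$ solution with $w<m$. This excludes finitely many pairs on one line through the origin. It leaves open what the set of all achievable pairs can look like.

Let $L(r)$ be the least $l$ for which an $(r,l)$ linear solution exists over a given field. Since codes can be shortened and concatenated, $L$ is nondecreasing and subadditive. Our main result (Theorem~\ref{main}) is a converse. Take any nondecreasing subadditive $L$ with positive integer values which is computable in time polynomial in $\log r$ and satisfies $L(r)=\rho r+O(1)$ for a rational $\rho>0$. Then there is a network which has an $(r,l)$ linear solution over any given field if and only if $l\geq L(r)$. Different functions of this kind may be assigned to finitely many characteristics. We also obtain the following.
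\begin{itemize}
\item Some network has an $(mk,mn)$ routing solution but no $(r,l)$ linear solution with $l<mn$, even for $r=1$.
\item Every nonempty set of positive integers closed under addition is the set of $w$ for which some network has a $(wk,wn)$ linear solution.
\item The functions $L$ of networks that attain their linear capacity are exactly the nondecreasing subadditive ones for which $L(r)/r$ has a minimum.
\item Every set decidable in polynomial time is the set of $r$ for which some network has an $(r,r+1)$ linear solution.
\end{itemize}

\subsection{Related Work}
The M-network has a $(2,2)$ linear solution and no scalar one \cite{medard}, and it has a $(w,w)$ linear solution only for even $w$ \cite{dfz}. Networks for which the possible $w$ are the multiples of $m$ were given in \cite{das,rings,singh}. The same pattern was obtained for the pairs $(w,wn)$ in \cite{source}. Das and Rai later found networks with a $(w,w)$ solution exactly when $w$ is at least a given threshold \cite{threshold}. Corollary~\ref{gen} contains all these patterns, and also determines the pairs off the line.

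For any rational rate and any finite or co-finite set of primes, there is a network in which that rate is linearly achievable exactly in those characteristics \cite{char}. The set of characteristics can change with the message dimension \cite{vary}, and the gap in linear capacity between characteristics can be large \cite{bkl,pena}. Routing capacity is always attained \cite{cannons}, whereas coding capacity need not be \cite{unach}. We are not aware of an earlier result that prescribes the whole set of pairs $(r,l)$.

Several of our tools are borrowed. The use of one terminal for each combination of choices comes from the M-network. Our templates are linear index coding problems \cite{index} with messages of unequal lengths. Lemma~\ref{switch} adapts the set-intersection graphs and the complement argument from work on minrank and its fractional version \cite{haemers,ls,bukh}. Claim~\ref{staudt} is a von Staudt construction, as in \cite{poly,kpy}, and rests on the link between subspace arrangements and index coding \cite{esg}. Claim~\ref{machine} uses the standard computation tableau \cite{cook}. Word problems and tilings have been embedded in related questions to prove undecidability \cite{ky,li}. The difficulty here is that a code whose rate is below capacity has spare room on its edges, so the usual arguments from tight cuts do not apply. Theorem~\ref{net} overcomes this.

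\subsection{Organization of the paper}
Section~\ref{prelims} fixes the definitions. Section~\ref{results} constructs the network, states two key results (Theorems~\ref{net} and~\ref{temp}), and derives the main result from them. Sections~\ref{pf1} and~\ref{pf2} prove the two key results. Section~\ref{concl} lists what remains open.

\section{Preliminaries}\label{prelims}
A network is a finite directed acyclic graph with sources and terminals. Parallel edges are allowed; they can be removed by subdividing edges. Each source generates one message, and each terminal demands some messages. We assume that there is at least one demand, and that each terminal can be reached from the sources it demands.

Let $\F$ be a field; finiteness of $\F$ is not needed in our constructions. In an $(r,l)$ fractional linear network code, the messages range independently over $\F^r$. Each edge carries a vector in $\F^l$ that is a linear function of the message or the incoming vectors at its tail. The code is a \emph{solution} if every terminal can linearly recover its demands. It is a \emph{routing solution} if symbols are only copied and forwarded.

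The \emph{length function} $L$ of a network over $\F$ assigns to $r\geq1$ the least $l\geq1$ for which an $(r,l)$ linear solution exists. By padding with zeros, an $(r,l)$ solution exists if and only if $l\geq L(r)$. The linear capacity over $\F$ is $\sup_r r/L(r)$. It is \emph{attained} if the supremum is a maximum.

Call a function $L$ from the positive integers to themselves \emph{admissible} if it is nondecreasing and
\[ L(r+r')\leq L(r)+L(r')\quad\text{for all } r,r'. \]
We put $L(0)=0$. Every length function is admissible, because we may set the last symbol of each message to zero, and we may run two codes side by side. Call $L$ \emph{regular} if it is admissible, computable in polynomial time from the binary expansion of $r$, and $L(r)-\rho r$ is bounded for some rational $\rho>0$.

A \emph{template} $G$ consists of vertices $1,\ldots,N$ and the following data:
\begin{enumerate}
\item an \emph{interference set} $B_j\subseteq\{1,\ldots,N\}\setminus\{j\}$ for each vertex $j$;
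\item a map $\tau$ from the vertices onto a set of \emph{types} $\{1,\ldots,t\}$;
\item a positive integer \emph{weight} $a_i$ for each type $i$.
\end{enumerate}
For $d\in\mathbb{Z}_{\geq0}^t$ write $a\cdot d=\sum_i a_id_i$. Let $\beta_\F(G;d)$ be the least dimension of an $\F$-space that contains subspaces $V_1,\ldots,V_N$ with
\begin{equation}\label{rep}
\dim V_j=d_{\tau(j)},\qquad V_j\cap\sum_{i\in B_j}V_i=0 .
\end{equation}
Clearly $\beta_\F(G;d)\geq\max_i d_i$. A template is \emph{plain} if every $B_j$ contains all the other vertices. In that case $\beta_\F(G;d)=\sum_j d_{\tau(j)}$. We write $[a,b]$ for the plain template with $b$ vertices and a single type, of weight $a$.

The \emph{overlay} of two templates is their disjoint union, with the interference sets unchanged. Their \emph{sum} is the disjoint union in which every vertex also has all vertices of the other template in its interference set. The two templates may share types or keep them separate.

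\begin{lemma}\label{ops}
The value of $\beta_\F$ on an overlay is the maximum of its values on the two templates. On a sum, it is the sum of these values.
\end{lemma}
\begin{proof}
For an overlay, the two families of subspaces are chosen independently in one space. For a sum, a direct sum of spaces gives the upper bound. For the lower bound, let $V'$ be the span of the subspaces of the second template. The subspaces of the first template still satisfy (\ref{rep}) modulo $V'$. So the codimension and the dimension of $V'$ are at least the first and the second value, respectively.
\end{proof}

\section{Fractional Linear Network Code Solutions}\label{results}
Given a template $G$ and an integer $\kappa\geq1$, we construct a network $\mathcal{N}(G,\kappa)$. A \emph{link} means $\kappa$ parallel edges. The \emph{slots} of type $i$ are the pairs $(i,1),\ldots,(i,a_i)$, and $R=\sum_i a_i$ is the number of all slots.

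\emph{Sources.} The set $\Omega$ of sources has $2RN(N+1)$ elements. Source $\omega$ generates the message $X_\omega$.

\emph{Relays.} A relay is a pair $e=(\sigma_e,\phi_e)$, where $\sigma_e$ is an injection from the vertices of $G$ to $\Omega$, and $\phi_e$ assigns to each vertex $j$ a slot of type $\tau(j)$. We say that $e$ \emph{uses} the sources $\sigma_e(j)$. For every relay there are two nodes $u_e,v_e$, a link from $u_e$ to $v_e$, and a link to $u_e$ from each source that $e$ uses. The pair $(e,j)$ is called a \emph{port at} $(\sigma_e(j),\phi_e(j))$.

\emph{Terminals.} Take a source $\omega$ and, for each slot $\pi$, a port $(e_\pi,j_\pi)$ at $(\omega,\pi)$, such that no source other than $\omega$ is used by two of the relays $e_\pi$. For every such choice there is a terminal which demands $X_\omega$. For each $\pi$, it has a link from $v_{e_\pi}$, and a link from $\sigma_{e_\pi}(i)$ for every vertex $i\notin B_{j_\pi}\cup\{j_\pi\}$.

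\begin{theorem}\label{net}
For every field $\F$ and all $r,l\geq1$, the network $\mathcal{N}(G,\kappa)$ has an $(r,l)$ linear solution over $\F$ if and only if some $d\in\mathbb{Z}_{\geq0}^t$ satisfies
\[ a\cdot d\geq r\quad\text{and}\quad\beta_\F(G;d)\leq\kappa l. \]
If $G$ is plain, the solution can be taken to be a routing solution.
\end{theorem}
The proof is in Section~\ref{pf1}. Plain templates already strengthen the main theorem of \cite{source}.

\begin{corollary}\label{gen}
Let $k,n,m$ be positive integers. In each part below, the statement holds over every field, and the solutions that exist can be taken to be routing solutions.
\begin{enumerate}
\item For any pairs $(r_1,l_1),\ldots,(r_t,l_t)$ of positive integers, some network has an $(r,l)$ linear solution if and only if $\sum_i r_id_i\geq r$ and $\sum_i l_id_i\leq l$ for some $d\in\mathbb{Z}_{\geq0}^t$.
\item Some network has an $(r,l)$ linear solution if and only if $l\geq mn\lceil r/(mk)\rceil$.
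\item For every nonempty set $W$ of positive integers closed under addition, some network of linear capacity $k/n$ has a $(wk,wn)$ linear solution if and only if $w\in W$.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1), take $\kappa=1$ and the sum of the templates $[r_i,l_i]$ with separate types. This sum is plain. For 2), use the single pair $(mk,mn)$. For 3), recall that $W$ has finitely many generators $w_i$, and use the pairs $(w_ik,w_in)$. At $(wk,wn)$ the two inequalities in 1) say that $\sum_i w_id_i=w$.
\end{proof}

We say that $G$ \emph{realizes} an admissible function $L$ over $\F$ if
\begin{itemize}
\item[(R1)] $\beta_\F(G;d)\geq L(a\cdot d)$ for every $d$, and
\item[(R2)] for every $r\geq1$ there is a $d$ with $a\cdot d\geq r$ and $\beta_\F(G;d)\leq L(r)$.
\end{itemize}
By Theorem~\ref{net}, if $G$ realizes $\kappa L$ over $\F$, then $\mathcal{N}(G,\kappa)$ has length function $L$ over $\F$. By subadditivity, $[i,L(i)]$ satisfies (R1), and (R1) is preserved under sums with separate types.

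\begin{corollary}\label{attained}
Fix a field $\F$. A function $L$ is the length function over $\F$ of a network which attains its linear capacity over $\F$ if and only if $L$ is admissible and $L(r)/r$ has a minimum. Every such $L$ is regular. The network can be chosen to have length function $L$ over every field, and to achieve it by routing.
\end{corollary}
\begin{proof}
Necessity follows from the definitions. Conversely, let $r_0$ minimize $L(r)/r$. The integers $g(r)=r_0L(r)-rL(r_0)$ are nonnegative, and subadditivity gives $g(r+r_0)\leq g(r)$. So $g$ is eventually constant on each residue class modulo $r_0$. Hence there is an $r_1$ such that
\[ L(r+r_0)=L(r)+L(r_0)\quad\text{for all } r\geq r_1. \]
In particular $L$ is regular. Also, every $r$ is a sum of integers $i\leq r_0+r_1$ whose values $L(i)$ add up to $L(r)$. The sum of the templates $[i,L(i)]$ for $i\leq r_0+r_1$, with separate types, is therefore a plain template that realizes $L$ over every field.
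\end{proof}

If $L(r)/r$ has no minimum, plain templates do not suffice. The following theorem, proved in Section~\ref{pf2}, provides a replacement.

\begin{theorem}\label{temp}
For every regular function $L$ there is a template that realizes $L$ over every field.
\end{theorem}

We next separate the characteristics. Fix a finite set $P$ of primes. For $p\in P$, let $\mathcal{C}_p$ be the class of fields of characteristic $p$. Let $\mathcal{C}_0$ be the class of all other fields.

\begin{lemma}\label{switch}
For every $K\geq1$ there are an integer $\kappa\geq1$ and templates $S_p$, $p\in P\cup\{0\}$, each with one type, such that for all $d\geq0$
\begin{align*}
\beta_\F(S_p;d)&\leq\kappa d&&\text{if }\F\in\mathcal{C}_p,\\
\beta_\F(S_p;d)&\geq K\kappa d&&\text{if }\F\notin\mathcal{C}_p.
\end{align*}
\end{lemma}
\begin{proof}
If $P$ is empty, a single vertex will do. Otherwise we use two facts. Let $S$ have one type and $N$ vertices, and let $Q$ be an $N\times N$ matrix over $\F$ with nonzero diagonal entries. Write $Q_{ji}=\alpha_j\gamma_i$, with rows $\alpha_j$ and columns $\gamma_i$ of length $\rank Q$.

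(i) If $Q_{ji}=0$ for all $i\in B_j$, then $\beta_\F(S;d)\leq d\rank Q$. Indeed, take $V_i=\gamma_i\otimes\F^d$. The map $\alpha_j\otimes I$ is injective on $V_j$ and vanishes on $V_i$ for $i\in B_j$.

(ii) If $Q_{ji}=0$ for all $i\notin B_j\cup\{j\}$, then $\beta_\F(S;d)\rank Q\geq Nd$. Indeed, given subspaces as in (\ref{rep}), choose matrices $M_i$ whose $d$ columns span $V_i$. Choose $D_j$ with $D_jM_j=I$ and $D_jM_i=0$ for $i\in B_j$. The matrix with blocks $(D_j\otimes\alpha_j)(M_i\otimes\gamma_i)=Q_{ji}D_jM_i$ is block diagonal of rank $Nd$. It factors through a space of dimension $\beta_\F(S;d)\rank Q$.

Now fix $p\in P$. Put $N=\binom{h}{p+1}$ and $h'=\sum_{i<p}\binom{h}{i}$, with $h$ so large that $N\geq Khh'$. The vertices are the $(p+1)$-subsets of an $h$-set. In the template $T_p$, two distinct sets $A,A'$ interfere when $|A\cap A'|\in\{0,p\}$. In $\overline{T}_p$, they interfere when $1\leq|A\cap A'|\leq p-1$. Put
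\[ Q_{AA'}=|A\cap A'|,\qquad Q'_{AA'}=\sum_{i=0}^{p-1}(-1)^i\binom{|A\cap A'|}{i}. \]
Since $\binom{|A\cap A'|}{i}$ counts the common $i$-subsets of $A$ and $A'$, we have $\rank Q\leq h$ and $\rank Q'\leq h'$ over every field.

In characteristic $p$, the matrix $Q$ has diagonal $1$ and vanishes on the interfering pairs of $T_p$. By (i) and (ii), $\beta_\F(T_p;d)\leq hd$ and $\beta_\F(\overline{T}_p;d)\geq Kh'd$.

For $x=|A\cap A'|\geq1$, we have $Q'_{AA'}=(-1)^{p-1}\binom{x-1}{p-1}$. So $Q'$ has diagonal $\pm p$ and vanishes on the interfering pairs of $\overline{T}_p$. In every characteristic other than $p$, it follows that $\beta_\F(\overline{T}_p;d)\leq h'd$ and $\beta_\F(T_p;d)\geq Khd$.

Let $\kappa$ be a common multiple of all the numbers $h$ and $h'$ for $p\in P$. Let $S_p$ be the sum of $\kappa/h$ copies of $T_p$. Let $S_0$ be the overlay, over $p\in P$, of the sums of $\kappa/h'$ copies of $\overline{T}_p$. In each of these templates all copies share one type. Lemma~\ref{ops} gives the required bounds.
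\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $P$ be a finite set of primes, and let $L_p$ be a regular function for each $p\in P\cup\{0\}$. There is a network such that, for every $p\in P\cup\{0\}$, every field $\F\in\mathcal{C}_p$ and all $r,l\geq1$, it has an $(r,l)$ fractional linear network code solution over $\F$ if and only if $l\geq L_p(r)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{temp}, some template $G_p$ realizes $L_p$ over every field. Choose $K$ at least as large as $L_q(1)$ times the total weight of the types of $G_p$, for all $p,q\in P\cup\{0\}$. Take $\kappa$ and $S_p$ from Lemma~\ref{switch}.

Form the sum of $\kappa$ copies of $G_p$ with shared types. For each type $i$ of $G_p$, overlay it with a copy of $S_p$ whose vertices are given type $i$. The resulting template $G'_p$ has the types and weights of $G_p$, and
\[ \beta_\F(G'_p;d)=\max\Big\{\kappa\beta_\F(G_p;d),\ \max_i\beta_\F(S_p;d_i)\Big\}. \]
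Let $\F\in\mathcal{C}_q$. For $p=q$, the first term is at least $\kappa\max_i d_i$ and so is the maximum. Thus $G'_q$ realizes $\kappa L_q$ over $\F$. For $p\neq q$,
\[ \beta_\F(G'_p;d)\geq K\kappa\max_i d_i\geq\kappa L_q(1)\,(a\cdot d)\geq\kappa L_q(a\cdot d), \]
so $G'_p$ satisfies (R1) for $\kappa L_q$. Hence the sum $G$ of all the $G'_p$, with separate types, realizes $\kappa L_q$ over $\F$. The network $\mathcal{N}(G,\kappa)$ is as required.
\end{proof}

\begin{corollary}\label{primes}
Let $A$ be a set of positive integers decidable in polynomial time, for example the primes \cite{aks}. There is a network which, over every field, has an $(r,r+1)$ linear solution if and only if $r\in A$.
\end{corollary}
\begin{proof}
Put $L(r)=r+1$ for $r\in A$, and $L(r)=r+2$ otherwise. Then $L(r)\leq r+2\leq L(r+1)$ and $L(r+r')\leq r+r'+2\leq L(r)+L(r')$. So $L$ is regular.
\end{proof}
This function is admissible for every set $A$, while a length function over a finite field can be computed by exhaustive search. Some computability hypothesis is therefore necessary in Theorem~\ref{main}.

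\section{Proof of Theorem~\ref{net}}\label{pf1}
We begin with the `if' part. Pad each message with zeros to length $a\cdot d$, and cut it into pieces indexed by the slots, where a slot of type $i$ has $d_i$ symbols. Choose subspaces $V_j\subseteq\F^{\kappa l}$ satisfying (\ref{rep}), and isomorphisms $M_j:\F^{d_{\tau(j)}}\to V_j$. Every piece fits on one link, since $d_i\leq\kappa l$.

Source $\sigma_e(j)$ sends its piece $\phi_e(j)$, say $z_j$, to $u_e$. The relay sends $\sum_jM_jz_j$ to $v_e$, which forwards it. A terminal with port $(e,j)$ receives the pieces $z_i$ with $i\notin B_j\cup\{j\}$ directly and subtracts their contributions. By (\ref{rep}) it then recovers $z_j$. As it has a port for every slot, it recovers its whole message. If $G$ is plain, the $V_j$ can be taken to be disjoint blocks of coordinates, and the code is a routing solution.

For the `only if' part, fix an $(r,l)$ linear solution. The link $(u_e,v_e)$ carries a vector
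\[ Y_e=\sum_{j=1}^N M_{e,j}X_{\sigma_e(j)},\qquad M_{e,j}:\F^r\to\F^{\kappa l}. \]
For each port define
\begin{align*}
K(e,j)&=\Big\{z\in\F^r: M_{e,j}z\in\sum_{i\in B_j}\im M_{e,i}\Big\},\\
x(e,j)&=r-\dim K(e,j).
\end{align*}

\begin{claim}\label{cover}
The ports of every terminal satisfy $\sum_\pi x(e_\pi,j_\pi)\geq r$.
\end{claim}
\begin{proof}
Let the terminal demand $X_\omega$, and let $z\in\bigcap_\pi K(e_\pi,j_\pi)$. Put $X_\omega=z$. For each $\pi$, choose the messages of the sources $\sigma_{e_\pi}(i)$, $i\in B_{j_\pi}$, so as to cancel the contribution of $X_\omega$ to $Y_{e_\pi}$. Set all remaining messages to zero. These choices do not conflict, because the relays share no source except $\omega$. Every $Y_{e_\pi}$ is now zero, and so is every message that reaches the terminal directly. The terminal thus outputs zero, which means that $z=0$. The subspaces $K(e_\pi,j_\pi)$ have zero intersection, so their codimensions add up to at least $r$.
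\end{proof}

\begin{claim}\label{free}
There are a set $\Omega'$ of $N+1$ sources and integers $y(\omega,\pi)\geq0$ with the following properties.
\begin{enumerate}
\item $\sum_\pi y(\omega,\pi)\geq r$ for all $\omega\in\Omega'$.
\item If $e$ uses only sources in $\Omega'$, then $x(e,j)\geq y(\sigma_e(j),\phi_e(j))$ for all $j$.
\end{enumerate}
\end{claim}
\begin{proof}
Fix $\omega\in\Omega$ and go through the slots in some order. At slot $\pi$, consider the ports at $(\omega,\pi)$ whose relay shares no source except $\omega$ with the relays chosen earlier. Such ports exist because $\tau$ is onto and $|\Omega|>R(N-1)$. Choose one with the least value of $x$, and call this value $y(\omega,\pi)$. The chosen ports define a terminal, so Claim~\ref{cover} gives 1).

Let $\Delta(\omega)$ be the set of sources other than $\omega$ used by the chosen relays. Then $|\Delta(\omega)|\leq R(N-1)$. A port at $(\omega,\pi)$ whose relay avoids $\Delta(\omega)$ was available when $\pi$ was treated. Its value is therefore at least $y(\omega,\pi)$.

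Join $\omega$ and $\omega'$ whenever $\omega'\in\Delta(\omega)$ or $\omega\in\Delta(\omega')$. Every nonempty subgraph of this graph has average degree at most $2R(N-1)$. Repeatedly select a vertex of least degree and delete it with its neighbours. Each step deletes at most $2RN$ vertices, so we obtain an independent set $\Omega'$ of size $N+1$. A relay that uses only sources in $\Omega'$ avoids $\Delta(\omega)$ for all $\omega\in\Omega'$, which proves 2).
\end{proof}

Let $y_i(\omega)$ be the maximum of $y(\omega,\pi)$ over the slots of type $i$. We build a relay $e$ as follows. For $j=1,\ldots,N$ in turn, let $\sigma_e(j)$ be an unused source in $\Omega'$ with the largest value of $y_{\tau(j)}$. Let $\phi_e(j)$ be a slot at which this value is attained. One source $\omega^*\in\Omega'$ is left over. Put $d_i=y_i(\omega^*)$. Then
\[ a\cdot d\geq\sum_\pi y(\omega^*,\pi)\geq r. \]
Since $\omega^*$ was available at every step, Claim~\ref{free} gives $x(e,j)\geq d_{\tau(j)}$ for all $j$.

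Now $x(e,j)$ is the dimension of $\im M_{e,j}$ modulo $\sum_{i\in B_j}\im M_{e,i}$. Hence $\im M_{e,j}$ has a subspace $V_j$ of dimension $d_{\tau(j)}$ which meets that sum trivially. These subspaces of $\F^{\kappa l}$ satisfy (\ref{rep}). Therefore $\beta_\F(G;d)\leq\kappa l$. \hfill$\square$

\section{Proof of Theorem~\ref{temp}}\label{pf2}
We first convert matrix equations into templates. We then write equations whose solutions split into chains of basis vectors, and further equations which run an algorithm on the length of each chain.

A \emph{matrix system} is a finite list of equations between noncommutative polynomials with integer coefficients. One unknown is called $E$, and the list includes $E^2=E$. An \emph{$(n,\mu)$-solution} over $\F$ is a solution by $n\times n$ matrices with $\rank E=\mu$. We allow $n=0$.

\begin{claim}\label{staudt}
For every matrix system there is a template $G$ with two types such that, for every field $\F$ and all $n,\mu\geq0$,
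\[ \beta_\F(G;(n,\mu))\geq3n+\mu, \]
with equality if and only if the system has an $(n,\mu)$-solution over $\F$.
\end{claim}
\begin{proof}
We name vertices by their subspaces, which have dimension $n$ or $\mu$ according to their type. Start with $U_1,U_2,U_3$ of dimension $n$ and $U_0$ of dimension $\mu$, each having the other three as its interference set. This gives the inequality. From now on let the ambient space be $U_1\oplus U_2\oplus U_3\oplus U_0$. We add vertices so that (\ref{rep}) can be satisfied in this space exactly when an $(n,\mu)$-solution exists.

For any set $B$ of vertices and any $b\in\{n,2n,n+\mu\}$, we can impose $\dim\sum_{V\in B}V\leq b$. To do so, add new vertices of total dimension $3n+\mu-b$. The interference set of each consists of $B$ and the other new vertices. Their subspaces can be chosen if and only if the bound holds. In particular we can impose $V\subseteq V'$ when $\dim V'=n$. We can also impose $V\subseteq V'+V''$ when $V',V''$ have dimension $n$ and meet trivially. All inclusions below are of these two forms.

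For $i\neq j$ in $\{1,2,3\}$, an \emph{$ij$-graph} is an $n$-dimensional vertex with interference set $\{U_j\}$ that is required to lie in $U_i+U_j$. Its possible values are the spaces $\{x-\varphi x:x\in U_i\}$ with $\varphi:U_i\to U_j$ linear. Introduce a $12$-graph $I_{12}$ and a $23$-graph $I_{23}$, and require them to equal a $21$-graph and a $32$-graph, respectively. Their maps are then invertible. Choose bases of $U_1,U_2,U_3$ in which both maps are the identity matrix.

By adding unknowns, we may assume that every equation has the form $T=I$, $T=SS'$ or $T=S+S'$, and that $I-E$ is one of the unknowns. For each unknown $T$ introduce graphs $T_{12},T_{23},T_{13}$. If a $12$-graph has matrix $S'$ and a $23$-graph has matrix $S$, then
\[ (x,-S'x,0)+(0,S'x,-SS'x)=(x,0,-SS'x) \]
shows that the only $13$-graph in their sum has matrix $SS'$. The conditions $T_{13}\subseteq T_{12}+I_{23}$ and $T_{13}\subseteq I_{12}+T_{23}$ therefore say that the three graphs of $T$ have the same matrix. We impose them for every $T$.

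The equation $T=I$ now becomes $T_{12}\subseteq I_{12}$, and $T=SS'$ becomes $T_{13}\subseteq S'_{12}+S_{23}$. For $T=S+S'$, add an $n$-dimensional vertex $\Gamma$ with empty interference set, contained in both $S_{12}+U_3$ and $S'_{13}+U_2$. Then $\Gamma=\{(x,-Sx,-S'x)\}$, and the equation becomes $T_{13}\subseteq\Gamma+I_{23}$.

Finally, $\dim(E_{12}+U_1)\leq n+\mu$ says that $\rank E\leq\mu$. Add a $\mu$-dimensional vertex with empty interference set, contained in both $U_1$ and $(I-E)_{12}$. It can be chosen if and only if $\dim\ker(I-E)\geq\mu$, that is, $\rank E\geq\mu$.
\end{proof}

\begin{claim}\label{idem}
Let $f(z)$ be a polynomial in a central variable over a ring. If $f(z^b)=f(z)^b$ for $b=2,3$, then the coefficients of $f$ are pairwise orthogonal idempotents.
\end{claim}
\begin{proof}
The polynomial $f(z^{2^i})=f(z)^{2^i}$ commutes with $f(z)$. Taking $2^i>\deg f$ shows that the coefficients of $f$ commute. Let $gz^s$ be the lowest nonzero term of $f$. Comparing coefficients of $z^{2s}$ gives $g^2=g$. So $gf$ and $f-gf$ satisfy the same two identities as $f$.

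Suppose that $gf$ has a second-lowest nonzero term $cz^{s+j}$. The coefficient of $z^{bs+j}$ is $bc$ in $(gf)(z)^b$, and zero in $(gf)(z^b)$. Hence $2c=3c=0$, so $c=0$, a contradiction. Thus $gf=gz^s$, and $g$ annihilates the other coefficients of $f$. Now apply induction on the number of terms to $f-gf$.
\end{proof}

Let $V=\F^n$. Take unknowns $E$ and $C$, with $E^2=E$ and $C$ invertible, and put
\[ J=(I-E)C,\qquad D=C^{-1}(I-E). \]
For $b=2,3$, define the following linear maps on $V^b$:
\begin{align*}
A_b(v_1,\ldots,v_b)&=(Jv_b,v_1,\ldots,v_{b-1}),\\
A'_b(v_1,\ldots,v_b)&=(Jv_1,\,Jv_2+ECv_1,\ldots,\\
&\qquad\quad Jv_b+ECv_{b-1}).
\end{align*}
Also let $\iota(v)=(Ev,0,\ldots,0)$ and $\eta(v_1,\ldots,v_b)=ECv_b$. We require an invertible $\Phi_b$ with
\begin{equation}\label{sim}
\Phi_bA_b=A'_b\Phi_b,\qquad\Phi_b\iota=\iota,\qquad\eta\Phi_b=\eta .
\end{equation}
In the language of linear systems, slowing a system down by the factor $b$ must be equivalent to connecting $b$ copies of it in series. Treating inverses as unknowns and writing (\ref{sim}) in $n\times n$ blocks, we obtain a matrix system $\Sigma_0$.

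\begin{claim}\label{chains}
In every $(n,\mu)$-solution of $\Sigma_0$, the space $V$ has a basis made of $\mu$ nonempty chains. On a chain $e_0,\ldots,e_{s-1}$,
\[ Je_i=e_{i+1},\qquad De_i=e_{i-1}, \]
where $e_{-1}=e_s=0$, and $E$ fixes $e_0$ and annihilates the other vectors. Conversely, $\Sigma_0$ has an $(n,1)$-solution for every $n\geq1$ over every field.
\end{claim}
\begin{proof}
Let $\chi$ be the characteristic polynomial of $J$. Those of $A_b$ and $A'_b$ are $\chi(z^b)$ and $\chi(z)^b$. They are equal by (\ref{sim}), so Claim~\ref{idem} gives $\chi=z^n$. Thus $J$ is nilpotent, and
\[ f(z)=\sum_{s\geq1}f_sz^s,\qquad f_s=ECJ^{s-1}E, \]
is a polynomial. The definition of $A_b$ gives $\sum_i\eta A_b^i\iota\,z^{i+1}=f(z^b)$.

Let $w_j$ be the $j$th component of $\sum_i(A'_b)^i\iota(v)z^i$. Then $w_1=(I-zJ)^{-1}Ev$ and $w_{j+1}=(I-zJ)^{-1}zECw_j$. By induction $zECw_j=f(z)^jv$, and so $\sum_i\eta(A'_b)^i\iota\,z^{i+1}=f(z)^b$. Now (\ref{sim}) gives $f(z^b)=f(z)^b$. By Claim~\ref{idem}, the $f_s$ are orthogonal idempotents.

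Since $C=J+EC$, every $v\in\im E$ satisfies
\begin{equation}\label{step}
CJ^iv=J^{i+1}v+f_{i+1}v\qquad(i\geq0).
\end{equation}
If all $f_sv$ vanish, then $C^iv=J^iv$ for all $i$. This forces $v=0$, because $C$ is invertible and $J$ is nilpotent. Applying this to $v-\sum_sf_sv$ shows that $\im E=\bigoplus_s\im f_s$.

Let $v\in\im f_s$. By (\ref{step}), $C^iJ^sv=J^{s+i}v$ for all $i$, so $J^sv=0$. Put $e_i=J^iv$ for $0\leq i<s$. Again by (\ref{step}), $Ce_{i-1}=e_i$ for $1\leq i<s$. Since $EJ=0$, the maps $E$, $J$ and $D$ act on these vectors as stated.

Form such a chain for each vector in a basis of each $\im f_s$. The chains span $V$, because $V=\im E+\im J$ and $J$ is nilpotent. They are independent, because $ED^i$ sends the vector with index $i$ of a chain to the first vector of that chain, and annihilates the others.

For the converse, let $C$ be the cyclic shift of a basis $e_0,\ldots,e_{n-1}$, and let $E$ be the coordinate projection onto $e_0$. Each of $A_b$ and $A'_b$ moves the standard basis of $V^b$ along a single chain, from $(e_0,0,\ldots,0)$ to $(0,\ldots,0,e_{n-1})$ and then to zero. The map $\eta$ is nonzero only on the last vector. The permutation $\Phi_b$ which matches the two chains satisfies (\ref{sim}).
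\end{proof}

\begin{claim}\label{machine}
Let $A$ be a set of positive integers decidable in polynomial time. There are a matrix system and an integer $n_0$ such that the following hold over every field.
\begin{enumerate}
\item If there is an $(n,\mu)$-solution, then $n$ is a sum of exactly $\mu$ elements of $A$, with repetition allowed.
\item If $n\in A$ and $n\geq n_0$, then there is an $(n,1)$-solution.
\end{enumerate}
\end{claim}
\begin{proof}
Add to $\Sigma_0$ an unknown $H$ with $DH=HD^2$ and $EH=E$. Then $ED^iH=ED^{2i}$ for all $i$. The maps $ED^i$ have no common kernel, so this determines $H$: on each chain, $He_{2i}=e_i$ and $He_{2i+1}=0$. This map does satisfy both equations. Put
\[ Z_0=\ker(HD)\cap\ker E,\qquad Z_1=\ker H. \]
For $\varepsilon\in\{0,1\}$, the space $Z_\varepsilon$ is spanned by the $e_i$ with $i>0$ and $i\equiv\varepsilon\pmod 2$. On these vectors $HD^\varepsilon e_i=e_{\lfloor i/2\rfloor}$.

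Fix a deterministic polynomial-time Turing machine with one two-way infinite tape which decides whether $s\in A$. Its input consists of the binary digits $\varepsilon_0,\ldots,\varepsilon_{h-1}$ of $s-1$, least significant first, with $h=0$ if $s=1$. The head starts on the blank to the left of the input. Once the machine halts, its configuration stays fixed.

Let $\Lambda$ consist of the tape symbols and the pairs of a state and a tape symbol. Write $\square$ for the blank, and $\triangleright$ for the initial state paired with the blank. Draw the computation with the tape moved one place to the right at each step. The symbol $c(i,j)\in\Lambda$ at position $i$ and time $j$ then obeys a fixed rule
\[ c(i,j+1)=\delta\big(c(i-2,j),c(i-1,j),c(i,j)\big). \]
At time zero we have $c(2,0)=\triangleright$, $c(3+i,0)=\varepsilon_i$ for $0\leq i<h$, and blanks elsewhere. Positions $i\leq1$ are always blank. At each step the position of the head increases by $0$, $1$ or $2$.

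Introduce unknown matrices $X,Y$ with $XY=YX$. Introduce also unknown subspaces $O$, $Z$, $W_{\rm row}$, $W_{\rm col}$, and $W_\alpha$ for $\alpha\in\Lambda$. Impose the following conditions.
\begin{itemize}
\item[(a)] $X^3O=\ker J\subseteq Z$ and $X^2O\subseteq W_\triangleright$.
\item[(b)] For $\varepsilon=0,1$, both $Z\cap Z_\varepsilon\subseteq W_\varepsilon\cap\ker(X-HD^\varepsilon)$ and $X(Z\cap Z_\varepsilon)\subseteq Z$.
\item[(c)] $\ker D\subseteq W_{\rm row}$ and $XW_{\rm row}\subseteq W_{\rm row}\subseteq W_\square$.
\item[(d)] $O\subseteq W_{\rm col}$, $XO\subseteq W_{\rm col}$ and $YW_{\rm col}\subseteq W_{\rm col}\subseteq W_\square$.
\item[(e)] $Y(X^2W_\alpha\cap XW_{\alpha'}\cap W_{\alpha''})\subseteq W_{\delta(\alpha,\alpha',\alpha'')}$ for all $\alpha,\alpha',\alpha''\in\Lambda$.
\item[(f)] $W_\alpha\cap\ker(X^2Y)=0$ if $\alpha$ contains a non-halting state, and $W_\alpha=0$ if $\alpha$ contains the rejecting state.
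\end{itemize}
These conditions can be written as matrix equations. Represent each unknown subspace as the image of an unknown matrix. For any matrix $S$ we may add an unknown $S^-$ with $SS^-S=S$, an equation which is always solvable. Then
\begin{align*}
\ker S&=\im(I-S^-S),\\
\im S'\cap\im S&=S'\ker\big((I-SS^-)S'\big),
\end{align*}
and $\im S'\subseteq\im S$ holds if and only if $S'=SS''$ for some $S''$.

To prove 1), take any chain $e_0,\ldots,e_{s-1}$ of a solution, and consider the computation for $s$. By (a), some $o\in O$ has $X^3o=e_{s-1}$. Put $v(i,j)=X^iY^jo$. By (b) and induction,
\[ v(3+i,0)=e_{\lfloor(s-1)/2^i\rfloor}\in Z\qquad(0\leq i\leq h), \]
and $v(3+i,0)\in W_{\varepsilon_i}$ for $i<h$. In particular $v(3+h,0)=e_0\in\ker D$. Together with (a), (c) and (d), this gives
\[ v(i,j)\in W_{c(i,j)} \]
whenever $j=0$ or $i\leq1$. By (e) and induction on $j$, it holds for all $i,j\geq0$.

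The vector $v(2,0)$ at the initial head position is nonzero, since $Xv(2,0)=e_{s-1}$. Suppose that the head is at $(i,j)$ in a non-halting state, with $v(i,j)\neq0$. By (f), $v(i+2,j+1)\neq0$. Hence $v(i+1,j+1)$ and $v(i,j+1)$ are nonzero as well. The vector at the head is therefore nonzero up to and including the time at which the machine halts. By (f), the machine does not reject, so $s\in A$. This holds for each of the $\mu$ chains, which proves 1).

To prove 2), let $n\in A$, and take the solution of $\Sigma_0$ with one chain from Claim~\ref{chains}. Let $\theta$ be the running time of the machine for $s=n$, and put $q=\lfloor\sqrt n\rfloor$. For all sufficiently large $n$ we have $q>h+3$ and $q>2\theta+2$.

Assign distinct basis vectors to the cells $(i,j)$ with $0\leq i,j<q$, in such a way that cell $(3+i,0)$ receives $e_{\lfloor(n-1)/2^i\rfloor}$ for $0\leq i\leq h$. These prescribed vectors are distinct. Let $X$ and $Y$ increase the first and the second coordinate of a cell by one. They give zero if the cell leaves the square, and they vanish on the unassigned basis vectors. Then $XY=YX$. Define the subspaces as spans of cells:
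\begin{itemize}
\item $O$ by the cell $(0,0)$;
\item $Z$ by the cells $(3+i,0)$ with $0\leq i\leq h$;
\item $W_{\rm row}$ by the cells $(i,0)$ with $i\geq3+h$;
\item $W_{\rm col}$ by the cells $(i,j)$ with $i\leq1$;
\item $W_\alpha$ by the cells with $c(i,j)=\alpha$.
\end{itemize}
Conditions (a), (c) and (d) are immediate. The space $Z\cap Z_\varepsilon$ is spanned by the input cells holding $\varepsilon$, which gives (b). The intersection in (e) is spanned by the cells $(i,j)$ with $i\geq2$ at which the three arguments of $\delta$ are $\alpha,\alpha',\alpha''$, which gives (e). A cell containing a non-halting state has $j<\theta$ and $i\leq2\theta$, so $X^2Y$ sends such cells to distinct cells of the square. The rejecting state never occurs. Hence (f) holds.
\end{proof}

We now complete the proof of Theorem~\ref{temp}. Let $L(r)-\rho r$ be bounded. Subadditivity gives $L(r)\geq L(ir)/i$ for all $i$, so $L(r)\geq\rho r$. Write $\rho=v/u$ with positive integers $u,v$, scaled so that
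\begin{equation}\label{band}
\rho r\leq L(r)\leq\rho r+v\qquad\text{for all } r\geq0.
\end{equation}
For each of the finitely many pairs of integers $(j,j')$ with $0\leq j<3u$ and $\rho j\leq j'\leq\rho j+v$, put
\[ A_{j,j'}=\{n\geq1: L(u(3n+1)+j)\leq v(3n+1)+j'\}. \]
This set is decidable in polynomial time. Apply Claim~\ref{machine} to it, and let $G^*$ be the template that Claim~\ref{staudt} gives for the resulting system. Let $G_{j,j'}$ be the sum of $v$ copies of $G^*$ with shared types and $j'$ single vertices of the second type. Give the two types the weights $3u$ and $u+j$. For $d=(n,\mu)$ we then have
\begin{align*}
a\cdot d&=u(3n+\mu)+j\mu,\\
\beta_\F(G_{j,j'};d)&=v\,\beta_\F(G^*;d)+j'\mu .
\end{align*}

We check (R1) for $G_{j,j'}$. If $\beta_\F(G^*;d)>3n+\mu$, then $j'\geq\rho j$ and (\ref{band}) give
\[ \beta_\F(G_{j,j'};d)\geq\rho\,(a\cdot d)+v\geq L(a\cdot d). \]
Otherwise the system has an $(n,\mu)$-solution, so $n=n_1+\cdots+n_\mu$ with all $n_i\in A_{j,j'}$. In this case
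\begin{align*}
\beta_\F(G_{j,j'};d)&=\sum_{i=1}^\mu\big(v(3n_i+1)+j'\big)\\
&\geq\sum_{i=1}^\mu L\big(u(3n_i+1)+j\big)\geq L(a\cdot d).
\end{align*}

Next let $r$ be large. Write $r=u(3n+1)+j$ with $0\leq j<3u$, and put $j'=L(r)-v(3n+1)$. By (\ref{band}), $(j,j')$ is one of our pairs, and $n\in A_{j,j'}$. There is an $r_0$, independent of the field, such that for $r>r_0$ the number $n$ exceeds the threshold $n_0$ of every pair. Then $d=(n,1)$ satisfies $a\cdot d=r$ and $\beta_\F(G_{j,j'};d)=L(r)$.

Finally, take the sum, with separate types, of all the $G_{j,j'}$ and the templates $[i,L(i)]$ for $1\leq i\leq r_0$. It satisfies (R1), because every summand does. It satisfies (R2), because each $r$ is served by one summand, with all other dimensions set to zero. \hfill$\square$

\section{Conclusion}\label{concl}
For networks that attain their linear capacity over a given field, we have determined all possible sets of achievable pairs $(r,l)$. More generally, every admissible function that is computable in polynomial time and equals $\rho r+O(1)$, with $\rho>0$ rational, is a length function. Such functions can be chosen independently in finitely many characteristics and in the remaining ones. We have not characterized the length functions for which $\rho$ is irrational or $L(r)-\rho r$ is unbounded. Our networks are large and our impossibility statements concern linear codes, so smaller constructions and a version for nonlinear codes also remain open.

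\end{document}
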